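# Multiplicative Updates Exhaust Their Own Noise in Congestion Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kleinberg, Piliouras and Tardos showed that multiplicative weights leads the players of a congestion game to weakly stable equilibria, where each player stays indifferent when any one opponent stops randomizing. Their discrete-time theorem relies on injected noise and states no rate. We ask how much instability the unmodified algorithm can accumulate over an entire run, counting coalitions of opponents of every size.

We show that for every small enough constant learning rate, the total over $T$ rounds is $O(\log T)$. This holds in every congestion game and from every fully mixed starting point, with no added noise and no genericity assumption. Consequently plain Hedge has logarithmic regret in every finite potential game, although its players observe only sampled play. The indifference conditions of weak stability hold approximately, on average, after polynomially many rounds. For polynomial costs of fixed degree, adding rare trembles also gives the Nash conditions in polynomial time. The proof runs the process backward and reads the higher Efron–Stein levels of the potential as entropy production.

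**Keywords:** Learning in Games, Congestion Games, Weak Stability, Regret

## 1. INTRODUCTION

A player running Hedge [14] holds a mixed strategy but plays a pure one, and the pure one is what the other players learn from. The algorithm therefore generates its own noise. Kleinberg, Piliouras and Tardos [19] proposed this noise as the reason Hedge escapes the bad mixed equilibria of congestion games. Their proof takes another route. It passes to a differential equation, where the noise has disappeared, and returns to discrete time with the help of an artificial perturbation.

Two examples show what the differential equation detects. Suppose first that $n$ balls choose uniformly among $n$ bins. Fixing the choice of one ball destroys the indifference of the others, so this equilibrium is not weakly stable. The certificate used in [19] is that $\mathrm{Tr}(\mathfrak J^2)>0$, where $\mathfrak J$ is the Jacobian.

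Now suppose that three or more players each choose a sign, and all pay 1 if the product of the signs is positive. The uniform profile is weakly stable [8], its Jacobian vanishes, and the differential equation never leaves it. Yet each player pays $1/2$, while in every pure equilibrium each pays nothing. Only a larger coalition exposes the instability. The analysis in [19] excludes such games by assuming generic costs.

**Our question.**
In [19], $\mathrm{Tr}(\mathfrak J^2)$ is evaluated only at fixed points. The formula for it makes sense at any profile, and it is the second in a sequence of quantities. Split the variance of the potential, under the current mixed strategies, into its Efron–Stein levels $W_1,W_2,\dots,W_n$. For equal learning rates, $W_1$ is the rate at which the differential equation lowers the potential, and $2W_2$ is the trace above. In general $W_k$ measures the instability that a coalition of $k-1$ players exposes.

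Along the differential equation, the integral of $W_1$ is bounded because the potential is bounded. Do the higher levels have a similar budget along the play of the actual algorithm?

**Our results.**
They do, up to a logarithm. Scale the potential to lie in $[0,1]$, and let $I=\sum_k kW_k$. Suppose the potential is a sum of terms that each involve at most $d$ players. One can always take $d=n$, and polynomial edge costs of degree $d-1$ also qualify. For every learning rate $\eta\le c_d/n$, the profiles $p^t$ produced by Hedge in a game with edge set $E$ satisfy

$$\mathbb E\sum_{t<T} I(p^t)\;\le\;\frac{2n|E|\ln(T+1)+2}{\eta^2}.$$

Here $c_d>0$ depends only on $d$. A logarithmic bound also holds almost surely (Theorem 4.1), and players may use different learning rates. The same method gives the following.

- Every player has regret $O(\log T)$ in every finite potential game. For polynomial costs of fixed degree and $\eta=c_d/n$, the bound is $O(n^2|E|\log T)$ (Theorem 4.2).
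- In almost every congestion game, the players change strategy only $O(\log T)$ times in expectation (Corollary 4.3).
- With arbitrary costs, approximate indifference against coalitions of any fixed size holds in most rounds after polynomial time (Theorem 4.4).
- With polynomial costs of fixed degree and rare trembles, most rounds are also approximate Nash equilibria after polynomial time. In particular, $n$ balls find $n$ distinct bins in polynomial time (Section 5).

These results have three limits. The constant $c_d$ is doubly exponentially small in $d$. We do not know whether the logarithm can be removed. Finally, the results without trembles do not say that unused strategies are unprofitable. With expected-cost feedback, that condition is known to take exponential time in some games [2].

**Our techniques.**
Suppose an observer sees the state of the algorithm and tries to guess the profile that was just played. A correct guess lets the observer undo the last update and guess again. The states reachable in $T$ rounds lie in a ball of volume polynomial in $T$. So, in total log-likelihood, these backward guesses can beat the players' own forward probabilities by only $O(\log T)$.

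We construct a guessing rule that gains at least $\eta^2 I$ per round, up to a term that telescopes. It uses a footprint left by each update: the level-$k$ part of the potential, evaluated at the profile just played, is shifted by the weight at level $k+1$. Detecting this shift has a cost proportional to $W_k$, which we recover one level lower. The potential itself pays at the bottom. Every error term is proportional to $I$, so errors do not accumulate once play has settled.

**Related work.**
The closest work after [19] is by d'Andrea, Gensbittel and Renault [8], who study the same Markov chain. They prove that its limit, when one exists, is a Nash equilibrium with "equalizing payoffs", which in our notation means $I=0$. They prove convergence for strong coordination games, and observe that the potential need not be monotone in expectation. Convergence in potential games is known for decreasing learning rates [16]. A deterministic form of multiplicative weights reaches second-order stationary points from almost every start [23], and other learning rules reach approximate Nash equilibria in polynomial time [7].

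Constant regret in potential games is known for optimistic multiplicative weights [1] and for alternating regret matching$^+$ [11]. Optimistic Hedge has polylogarithmic [10], and even logarithmic [15], regret in general games. These results give each player its expected costs, so there is no sampling noise. For Hedge with sampled play in zero-sum games, simulations suggest regret near $\sqrt T$ [4]. We know of no earlier bound below $\sqrt T$ for this algorithm in general $n$-player potential games.

Each of the three ideas in our analysis has antecedents. **A process with few possible end states cannot be too predictable in reverse.** This is the principle behind entropy compression [21] and the integral fluctuation theorem [25]. Volume arguments for deterministic learning appear in [6, 13]. **Sampling noise can replace injected noise.** Perturbed gradient descent escapes strict saddles [18], and intrinsic noise suffices under a correlation assumption [9]. Our saddles may be degenerate to any order, a case that is intractable for general objectives [3]. **Each level controls the next.** Our rapidly growing coefficients resemble those used in hypocoercivity [26].

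## 2. MODEL AND PRELIMINARIES

**Congestion games.**
There are $n$ players and a set $E$ of edges. Player $i$ has a set $\mathcal S_i\subseteq 2^E$ of at most $m$ strategies. In a pure profile $x$, edge $e$ has load $k_e(x)$, and player $i$ pays $c_i(x)=\sum_{e\in x_i}c_e(k_e(x))$. Rosenthal's potential [24], $\Phi(x)=\sum_e\sum_{j\le k_e(x)}c_e(j)$, satisfies

$$c_i(a,x_{-i})-c_i(b,x_{-i})=\Phi(a,x_{-i})-\Phi(b,x_{-i}).$$

Our general theorems use only this identity, so they hold in every finite exact potential game [20]. We rescale the costs and shift $\Phi$ so that $0\le\Phi\le1$.

We identify pure strategies with unit vectors and write $\Psi(v)=\sum_x\Phi(x)\prod_j v_j(x_j)$ for the multilinear extension of $\Phi$. For a mixed profile $p$, let $p(x)=\prod_jp_j(x_j)$.

The game has *order* $d$ if $\Phi$ is a sum of functions that each depend on at most $d$ players. Every game has order $n$. If the edge costs are polynomials of degree less than $d$, the game has order $d$, because each edge contributes a polynomial of degree at most $d$ in its load.

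Consider the vectors $(\Phi(a,x_{-i}))_{i,a}$, one for each $x$, modulo adding a constant to all coordinates of one player. The *dimension* $D$ of the game is the dimension of their span. Always $D\le nm$. In a congestion game $D\le n|E|$, since each vector is a fixed linear function of the numbers $c_e(1+k_e(x_{-i}))$.

**Hedge with sampled play.**
Player $j$ has a constant learning rate $\eta_j=\beta_j\eta$, where $0<\beta\le\beta_j\le1$ and $0<\eta\le1$. For a mixed profile $p$ and a pure profile $x$, put

$$\Delta_j(a,x)=\Phi(a,x_{-j})-\Psi(p_j,x_{-j}),\qquad \sigma_j^2(x)=\sum_a p_j(a)\Delta_j(a,x)^2,\qquad \sigma^2=\sum_j\sigma_j^2 .$$

Thus $\Delta_j(\cdot,x)$ is player $j$'s cost vector, centered under $p_j$. We have $|\Delta_j|\le1$ and $\sigma_j\le 1/2$. The Hedge update of $p$ after $x$ is played is

$$p^x_j(a)=p_j(a)\,e^{-\eta_j\Delta_j(a,x)}/Z_j(x),$$

where $Z_j(x)$ normalizes. Since $1+u\le e^u\le1+u+u^2$ for $|u|\le1$,

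$$1\le Z_j(x)\le 1+\eta_j^2\sigma_j^2(x).\tag{1}$$

The process starts at any profile $p^0$ of full support. In round $t$ the players independently draw $X^t\sim p^t$, and then $p^{t+1}=(p^t)^{X^t}$.

**Levels of instability.**
For a set $U$ of players, define

$$\Phi_U(p,x)=\Psi\big((x_j-p_j)_{j\in U},\,(p_j)_{j\notin U}\big),\qquad F_k(p,x)=\sum_{|U|=k}\Phi_U(p,x).$$

These are the Efron–Stein components [12] of $\Phi$ under $p$. Note that $F_0(p,x)=\Psi(p)$. With $X\sim p$, let $w_U=\mathbb E\,\Phi_U(p,X)^2$, and set

$$W_k=\sum_{|U|=k}w_U,\qquad M_k=\sum_{|U|=k}\Big(\sum_{j\in U}\beta_j\Big)w_U,\qquad I_r=\sum_{k=1}^r kW_k,\qquad I=I_n .$$

All of these are functions of $p$, and $\beta kW_k\le M_k\le kW_k$.

We use some standard facts, which are proved in Section 6. The components are orthogonal, have mean zero for $U\ne\emptyset$, and vanish for $|U|>d$. In particular $I_d=I$. Moreover,

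$$\Delta_j(x_j,x)=\sum_{U\ni j}\Phi_U(p,x),\qquad \mathbb E\,\sigma^2(X)=I\le n/4,\qquad |F_k|\le B_k:=(2d^2)^k.\tag{2}$$

The quantity $I_r$ has a direct meaning in the game. Let at most $r-1$ players sample pure strategies and fix them, and let another player compare the costs of two strategies sampled from its own mixture. The mean squared difference is at most $2I_r$, and all such differences vanish exactly when $I_r=0$ (Lemma 6.2). So the weakly stable equilibria of [19] are the Nash equilibria with $I_2=0$.

## 3. THE TIME-REVERSED PROCESS

This section proves one inequality, Theorem 3.5, from which our upper bounds follow.

**The effect of one round.**
Call a function of mixed profiles *multi-affine* if it is affine in each player's strategy.

**Lemma 3.1.** *Let $H$ be multi-affine, with $|H|\le B$ on mixed profiles. Then $|H(p^x)-H(p)|\le 2B\eta\sqrt n\,\sigma(x)$, and*

$$\Big|H(p^x)-H(p)+\sum_j\eta_j\sum_a p_j(a)\Delta_j(a,x)H(a,p_{-j})\Big|\le 4Bn\eta^2\sigma^2(x).$$

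*Proof.* Let $h_j=p_j^x-p_j$. The vector $p_je^{-\eta_j\Delta_j}=Z_jp^x_j$ dominates both $p_j^x$ and $p_j(1-\eta_j\Delta_j)$ coordinatewise. Both have total mass 1, so it is at $\ell_1$-distance $Z_j-1$ from each. By (1),

$$\|h_j+\eta_jp_j\Delta_j\|_1\le2\eta^2\sigma_j^2,\qquad\text{and so}\qquad \|h_j\|_1\le \eta\sigma_j+2\eta^2\sigma_j^2\le2\eta\sigma_j .$$

Extend $H$ to a multilinear form, which satisfies $|H(v)|\le B\prod_j\|v_j\|_1$. For $0\le s\le 1$, the first derivative of $H(p+sh)$ has absolute value at most $B\sum_j\|h_j\|_1\le2B\eta\sqrt n\,\sigma$. This gives the first claim.

The second derivative has absolute value at most $B(\sum_j\|h_j\|_1)^2\le4Bn\eta^2\sigma^2$. The derivative at $0$ is $\sum_jH(h_j,p_{-j})$, and replacing each $h_j$ by $-\eta_jp_j\Delta_j$ changes it by at most $2B\eta^2\sigma^2$. Taylor's theorem gives the second claim. ∎

The next lemma describes the footprint that a round leaves in the state. For $k=0$ it says that the potential falls by about $\eta M_1$, which is the Lyapunov property used in [19].

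**Lemma 3.2.** *For $X\sim p$ and every $k\ge0$,*

$$\Big|\,\mathbb E\big[F_k(p^X,X)-F_k(p,X)\big]-\eta(M_k-M_{k+1})\Big|\le4B_kn\eta^2I .$$

*Proof.* For each $x$, apply Lemma 3.1 to $H=F_k(\cdot,x)$, and then average over $x$. By (2) the error is as stated. It remains to compute the mean of the linear term. Multilinearity gives

$$\Phi_U\big((a,p_{-j}),x\big)-\Phi_U(p,x)=\begin{cases}\Phi_{U\cup\{j\}}\big(p,(a,x_{-j})\big),& j\notin U,\\[2pt] -\Phi_U\big(p,(a,x_{-j})\big),& j\in U.\end{cases}$$

Multiply by $p_j(a)\Delta_j(a,x)$, sum over $a$, and average over $x$. The term $\Phi_U(p,x)$ drops out because $\Delta_j$ is centered. On the right, $(a,x_{-j})$ has law $p$, so (2) and orthogonality give

$$\mathbb E\sum_ap_j(a)\Delta_j(a,X)\,\Phi_U\big((a,p_{-j}),X\big)=\begin{cases}w_{U\cup\{j\}},&j\notin U,\\ -w_U,& j\in U.\end{cases}$$

Multiplying by $-\eta_j$ and summing over $j$ and over $|U|=k$ yields $\eta(M_k-M_{k+1})$. ∎

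**Guessing the previous round.**
Fix an integer $1\le r\le d$ and a real $K\ge3$. Define coefficients downward by

$$a_r=0,\qquad a_{k-1}=(K+a_k+2a_k^2)/\beta\quad(1\le k\le r).\tag{3}$$

The numbers $b_k=4a_k/\beta$ satisfy $b_{r-1}=4K/\beta^2$, and $b_{k-1}\le b_k^2$ for $1\le k<r$. Therefore

$$\sum_{k=0}^{r-1}a_kB_k\;\le\;\Gamma=\Gamma(r,K):=(2d^2)^r\,(4K/\beta^2)^{2^{r-1}} .$$

For the rest of this section, assume that

$$\eta\le\frac1{8n\,\Gamma(r,K)}.\tag{4}$$

In state $q$, our observer guesses that the last profile played was $x$ with probability

$$Q(x\mid q)=q(x)\big(1-\eta g(q,x)\big),\qquad\text{where } g=\sum_{k=1}^{r-1}a_kF_k .$$

This is a probability distribution, because $|\eta g|\le1/8$ and $g(q,\cdot)$ has mean zero under $q$. The observer's advantage over $T$ rounds is the likelihood ratio

$$\mathcal L_T=\prod_{t<T}\frac{Q(X^t\mid p^{t+1})}{p^t(X^t)} .$$

**Lemma 3.3.** *For every $T\ge1$, $\ \mathbb E\,\mathcal L_T\le e\,(T+1)^{2D}$.*

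*Proof.* Let $C(x)=(\eta_i\Phi(a,x_{-i}))_{i,a}$, taken modulo constants for each player. These vectors span a space $V$ of dimension $D$. Give $V$ the norm $\|y\|=\max_{i,a,b}|y_{ia}-y_{ib}|$, so that $\|C(x)\|\le\eta$. For $y\in V$, let $p[y]$ be the profile with $p[y]_i(a)\propto p^0_i(a)e^{-y_{ia}}$. Then $p^t=p[\sum_{s<t}C(X^s)]$.

For a history $\omega=(x^0,\dots,x^{T-1})$ and any $z\in V$, put

$$P(\omega,z)=\prod_{t<T}Q\Big(x^t\;\Big|\;p\Big[z-\sum_{t<s<T}C(x^s)\Big]\Big).$$

Summing first over $x^0$, then over $x^1$, and so on, gives $\sum_\omega P(\omega,z)=1$ for each fixed $z$. In $\mathbb E\,\mathcal L_T$ the forward probabilities cancel, so

$$\mathbb E\,\mathcal L_T=\sum_\omega P(\omega,y_\omega),\qquad y_\omega=\sum_{s<T}C(x^s),\qquad \|y_\omega\|\le\eta T .$$

Let $\varepsilon=1/(2nT)$, and move $y$ by at most $\varepsilon$. Each probability $p[y]_i(a)$ changes by a factor of at most $e^\varepsilon$, so each mixed strategy moves by at most $2\varepsilon$ in $\ell_1$. Hence $\eta g$ changes by at most $2\eta\Gamma n\varepsilon\le\varepsilon/4$. It follows that $Q(x\mid p[y])$ changes by a factor of at most $e^{2n\varepsilon}$.

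Therefore $P(\omega,y_\omega)\le e\,P(\omega,z)$ whenever $\|z-y_\omega\|\le\varepsilon$. Average this over the ball of such $z$, which lies inside the ball of radius $\eta T+\varepsilon$ about $0$. Summing over $\omega$ gives

$$\mathbb E\,\mathcal L_T\le\frac{e}{\mathrm{vol}\{\|z\|\le\varepsilon\}}\int_{\|z\|\le\eta T+\varepsilon}\sum_\omega P(\omega,z)\,dz=e\,(1+2n\eta T^2)^D\le e\,(T+1)^{2D}.\qquad∎$$

**The gain per round.**
We add a multiple of the potential drop to the observer's one-round advantage:

$$\xi(p,x)=\ln\frac{Q(x\mid p^x)}{p(x)}-a_0\eta\big(\Psi(p^x)-\Psi(p)\big).$$

**Lemma 3.4.** *For $X\sim p$, $\ \mathbb E\,\xi(p,X)\ge\eta^2(KI_r-2I)$.*

*Proof.* We have $\ln(p^x(x)/p(x))=-\sum_j\big(\eta_j\Delta_j(x_j,x)+\ln Z_j(x)\big)$. By (1) and (2), its mean is at least $-\eta^2I$. Next, $\ln(1-u)\ge-u-u^2$ for $|u|\le1/2$, and $\mathbb E F_k(p,X)=0$ for $k\ge1$. Hence

$$\mathbb E\,\xi\ge-\eta^2I-\eta\sum_{k=0}^{r-1}a_k\,\mathbb E\big[F_k(p^X,X)-F_k(p,X)\big]-\eta^2\,\mathbb E\,g(p^X,X)^2 .$$

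By Lemma 3.2, and since $M_0=a_r=0$, the middle term (with its sign) is at least

$$\eta^2\sum_{k=1}^r(a_{k-1}-a_k)M_k-4\Gamma n\eta^3I .$$

By orthogonality and the first claim of Lemma 3.1,

$$\mathbb E\,g(p^X,X)^2\le2\sum_{k=1}^{r-1}a_k^2W_k+8\Gamma^2n\eta^2I .$$

Using $\beta kW_k\le M_k\le kW_k$, we obtain

$$\eta^{-2}\,\mathbb E\,\xi\ge\sum_{k=1}^r(\beta a_{k-1}-a_k-2a_k^2)\,kW_k-(1+4\Gamma n\eta+8\Gamma^2n\eta^2)\,I .$$

The first bracket equals $K$ by (3). The second is at most $2$ by (4). ∎

Write $\lambda_T=2D\ln(T+1)+2$.

**Theorem 3.5.** *Under (4), for every starting profile and every $T\ge 1$,*

$$\mathbb E\sum_{t<T}\big(KI_r(p^t)-2I(p^t)\big)\le\lambda_T/\eta^2 .$$

*Proof.* The potential terms telescope and $a_0\eta\le1$, so

$$\sum_{t<T}\xi(p^t,X^t)\le\ln\mathcal L_T+1.\tag{5}$$

Take expectations. Apply Lemma 3.4 on the left, and Jensen's inequality with Lemma 3.3 on the right. ∎

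## 4. STABILITY AND REGRET

Taking $r=d$ answers our question.

**Theorem 4.1.** *In a game of order $d$, let $K\ge3$ and $\eta\le1/(8n\Gamma(d,K))$. Then, from every starting profile,*

$$\mathbb E\sum_{t<T}I(p^t)\le\frac{\lambda_T}{(K-2)\eta^2}\quad\text{for all }T,$$

*and almost surely*

$$\limsup_{T\to\infty}\frac1{\ln T}\sum_{t<T}I(p^t)\le\frac{2D+2}{(K-2)\eta^2}.$$

*Proof.* The first claim is Theorem 3.5, since $I_d=I$.

For the second, let $A_T=\sum_{t<T}I(p^t)$. We use the martingale strong law [27, Ch. 12]. It says that a square-integrable martingale almost surely converges if the sum of its conditional variances is finite, and otherwise is of smaller order than that sum. Thus a martingale whose conditional variances are $O(I(p^t))$ is almost surely $O(1)+o(A_T)$.

By (1) and Lemma 3.1, $|\xi(p,x)|$ is at most a constant, independent of $p$, times

$$\sum_j|\Delta_j(x_j,x)|+\sigma(x)+|g(p,x)|.$$

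Each summand has second moment $O(I)$. So the strong law, Lemma 3.4 and (5) give

$$(K-2)\eta^2A_T\le\ln\mathcal L_T+O(1)+o(A_T).$$

By Lemma 3.3, Markov's inequality and the Borel–Cantelli lemma, almost surely $\mathcal L_T\le(T+1)^{2D+2}$ for all large $T$. ∎

**Regret.**
The realized regret of player $i$ is

$$\mathrm{Reg}_i(T)=\sum_{t<T}c_i(X^t)-\min_a\sum_{t<T}c_i(a,X^t_{-i}).$$

**Theorem 4.2.** *In any finite potential game of order $d$, suppose the players start from uniform strategies and $\eta\le1/(8n\Gamma(d,3))$. Then*

$$\mathbb E\,\mathrm{Reg}_i(T)\le\frac{\ln m}{\beta\eta}+\frac{2D\ln(T+1)+2}{\eta},$$

*and almost surely $\limsup_T\mathrm{Reg}_i(T)/\ln T\le(2D+2)/\eta$.*

*Proof.* In round $t$, compute $\Delta_i$ and $\sigma_i$ at $p^t$. Expanding the inequality $\ln p_i^T(a)\le0$ and using (1) gives the usual second-order bound for Hedge:

$$-\sum_{t<T}\Delta_i(a,X^t)\le\frac{\ln(1/p_i^0(a))}{\eta_i}+\eta_i\sum_{t<T}\sigma_i^2(X^t).\tag{6}$$

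Hence

$$\mathrm{Reg}_i(T)\le\frac{\ln m}{\beta\eta}+\eta\sum_{t<T}\sigma_i^2(X^t)+\sum_{t<T}\Delta_i(X_i^t,X^t).$$

The last sum is a martingale with conditional variances at most $I(p^t)$. Each $\sigma_i^2(X^t)$ has conditional mean and variance at most $I(p^t)$. Both claims now follow from Theorem 4.1 and the strong law. ∎

**Games without ties.**
Say that a game has *margin* $\kappa>0$ if any two strategies of a player differ in cost by at least $\kappa$ against every pure profile of the others. A tie is a nontrivial linear equation in the edge costs, so almost every congestion game has a positive margin.

**Corollary 4.3.** *Suppose the game has margin $\kappa$ and $\eta\le1/(8n\Gamma(d,3))$. The expected number of pairs $(i,t)$ with $t<T$ and $X_i^{t+1}\ne X_i^t$ is at most $4\lambda_T/(\kappa\eta)^2$.*

*Proof.* A variance is half the mean squared difference of two independent samples. So $\sigma_i^2(x)\ge\kappa^2(1-\|p_i\|_2^2)/2$ for every $x$. One update multiplies a probability by at most $e^\eta\le2$. Hence, given $p^t$, player $i$ switches with probability at most $2(1-\|p_i^t\|_2^2)\le4\,\mathbb E\sigma_i^2/\kappa^2$. Sum over $i$ and $t$, and apply Theorem 4.1. ∎

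**Weak stability in polynomial time.**
For coalitions of bounded size, polynomial bounds need no restriction on the order. The case $r=2$ below gives the indifference conditions of [19].

**Theorem 4.4.** *Fix $r$ and $\beta$. For $n\ge r$ and $0<\nu<1$, there is $\eta_0\ge1/\mathrm{poly}(n,1/\nu)$ such that the following holds in every $n$-player congestion game. If $\eta\le\eta_0$ and $\eta^2T\ge\lambda_T$, then*

$$\frac1T\sum_{t<T}\mathbb E\,I_r(p^t)\le\nu .$$

*Proof.* Regard the game as having order $d=n$. Take $K=3n/\nu$ and $\eta_0=1/(8n\Gamma(r,K))$. Since $I\le n/4$, Theorem 3.5 bounds the average by $(n/2+1)/K\le\nu$. ∎

**Limits of the bounds.**
Some assumption on the game is needed. Suppose one player is always indifferent between two strategies and a second player wants to match it [8, Example 1]. The first player tosses a fair coin forever, so the second has expected regret $\Omega(\sqrt T)$ under any algorithm.

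The sign game from the introduction shows that the exponent of $\eta$ in Theorem 4.1 cannot be improved uniformly in $d$.

**Proposition 4.5.** *Let $d\ge3$ players choose signs, with $\Phi(x)=(1+x_1\cdots x_d)/2$, a common learning rate $\eta$, and a uniform start. For $T'=\eta^{-2+2/d}/(8d)$,*

$$\mathbb E\sum_{0\le t\le T'}I(p^t)\ge\eta^{-2+2/d}/100 .$$

*Proof.* Let $y_i=\ln(p_i(+)/p_i(-))$ and $\rho=\eta^{1/d}$. The mean of $X_i$ is $z_i=\tanh(y_i/2)$, and each round adds $-\eta\prod_{j\ne i}X_j$ to $y_i$.

While all $|y_j|\le\rho$, the drift that $y_i$ accumulates by time $T'$ is at most $T'\eta\rho^{d-1}\le\rho/2$ in absolute value. By Kolmogorov's inequality, its martingale part leaves $[-\rho/2,\rho/2]$ by that time with probability at most $4\eta^2T'/\rho^2=1/(2d)$.

So with probability at least $1/2$, all $|y_j|\le\rho\le1$ up to time $T'$. On this event $I=\sum_j(1-z_j^2)/4\ge3d/16$ in each of these rounds. The expected sum is therefore at least $3dT'/32$. ∎

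## 5. THE PROCESS WITH TREMBLES

Hedge can be slow to revive a strategy whose weight has become tiny. The standard remedy is to mix with the uniform distribution [17], which the process in [19] does in every round. We mix only rarely, so that Theorem 4.1 applies between mixing steps.

At the start of each round, each player independently *trembles* with probability $\gamma$. A trembling player replaces its strategy $q_i$ by $(1-\delta)q_i+\delta u_i$, where $u_i$ is uniform. Let $q^t$ and $p^t$ be the profiles before and after the trembles of round $t$. Define

$$\mathrm{gap}_i(p)=\Psi(p)-\min_a\Psi(a,p_{-i}),\qquad \mathrm{Gap}=\sum_i\mathrm{gap}_i .$$

Nash equilibria are the profiles with $\mathrm{Gap}=0$.

**Theorem 5.1.** *Fix $d$ and $\beta$, and let $0<\nu<1$. There are $\delta,\eta_0\ge1/\mathrm{poly}(n,D,\ln m,1/\nu)$, and for each $\eta\le\eta_0$ a probability $\gamma$, with the following property. In every game of order $d$ with parameters $n,D,m$, from every start, and for every $T\ge\lceil40n/(\nu\eta^2)\rceil$,*

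$$\frac1T\sum_{t<T}\mathbb E\big[I(p^t)+\mathrm{Gap}(p^t)\big]\le\nu .$$

The idea is that a tremble tests the Nash condition. A player with a large gap who trembles soon makes the potential fall. Noise can push the potential back up, but Theorem 4.1 limits how much.

**Lemma 5.2.** *Run Hedge without trembles from a profile with $p_i^0(a)\ge\delta/m$ for all $a$. For every $\varepsilon>0$ and integer $L\ge1$,*

$$\mathrm{gap}_i(p^0)\le\frac{\ln(m/\delta)}{\beta\eta L}+\eta+n^2\eta^2L+\varepsilon+\frac{n\eta L}{\varepsilon}\,\mathbb E\sum_{s<L}\eta M_1(p^s).$$

*Proof.* Let $a$ be a best response of player $i$ at $p^0$, and put $H(p)=\Psi(p)-\Psi(a,p_{-i})$. The conditional mean of $-\Delta_i(a,X^s)$ is $H(p^s)$. So by (6), some $s<L$ has

$$\mathbb E H(p^s)\le\frac{\ln(m/\delta)}{\beta\eta L}+\eta .$$

The function $b\mapsto\mathbb E\Delta_j(b,X)$ is the component $\Phi_{\{j\}}$. Hence Lemma 3.1 with $B=1$ gives

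$$\big|\mathbb E H(p^X)-H(p)\big|\le\sum_j\eta_j\sqrt{w_{\{j\}}}+n^2\eta^2\le\eta\sqrt{nM_1}+n^2\eta^2\le\frac\varepsilon L+\frac{n\eta^2L}{\varepsilon}M_1+n^2\eta^2 .$$

Sum this over the first $s$ rounds, and note that $H(p^0)=\mathrm{gap}_i(p^0)$. ∎

*Proof of Theorem 5.1.* Let $\varepsilon=\nu/(40n)$. Choose an inverse-polynomial $\delta\le\varepsilon$ so that

$$\ell=\frac{\ln(m/\delta)}{\beta\varepsilon}\quad\text{and}\quad R=\frac{\ell}{\varepsilon^2}\quad\text{satisfy}\quad n\delta R\le1 .$$

Given $\eta$, set

$$T=\lceil1/(\varepsilon\eta^2)\rceil,\qquad\gamma=R/T,\qquad L=\lceil\ell/\eta\rceil,\qquad K=2+8n^2R\lambda_T .$$

Choose $\eta_0$ so that every $\eta\le\eta_0$ satisfies $\eta\le1/(8n\Gamma(d,K))$ and $4n^2R\ell\eta\le1$. An inverse-polynomial choice exists, because $\Gamma(d,K)$ is polynomial in $K$ and $K$ grows only logarithmically in $1/\eta$. The second condition implies

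$$\eta L\le2\ell,\qquad n\gamma L\le\tfrac12,\qquad \max\{\eta,\ n^2\eta^2L,\ nL/T,\ n^2\gamma\}\le\varepsilon .$$

We prove the bound $\nu/2$ for this $T$, from every start. Longer horizons then follow by covering them with blocks of length $T$.

*Instability.* The expected number of trembles is $nR$. Conditional on the tremble coins, the run splits into segments of plain Hedge, and the expected number of segments is at most $1+nR\le2nR$. Applying Theorem 4.1 to each segment gives

$$\mathbb E\sum_{t<T}I(p^t)\le\frac{2nR\lambda_T}{(K-2)\eta^2}=\frac1{4n\eta^2}\le\varepsilon T .$$

*Potential.* A tremble raises $\Psi$ by at most $\delta$. So Lemma 3.2 with $k=0$ gives

$$\mathbb E\sum_{t<T}\eta M_1(p^t)\le1+\delta nR+4n\eta^2\,\mathbb E\sum_{t<T}I(p^t)\le3.\tag{7}$$

*Nash conditions.* For $t\le T-L$, let $\mathcal A_{i,t}$ be the event that $i$ trembles in round $t$ and no other tremble occurs in rounds $t,\dots,t+L-1$. This event is independent of $q^t$ and has probability at least $\gamma/2$. On it, $\mathrm{gap}_i(q^t)\le\mathrm{gap}_i(p^t)+\delta$, and Lemma 5.2 applies from round $t$. Therefore

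$$\mathbb E\,\mathrm{gap}_i(q^t)\le5\varepsilon+\frac{4n\ell}{\varepsilon\gamma}\,\mathbb E\Big[\mathbf 1_{\mathcal A_{i,t}}\sum_{s=t}^{t+L-1}\eta M_1(p^s)\Big].$$

The events $\mathcal A_{i,t}$ that occur have disjoint time windows. Summing over $i$ and $t$ and using (7),

$$\sum_{t\le T-L}\mathbb E\,\mathrm{Gap}(q^t)\le5n\varepsilon T+\frac{12n\ell}{\varepsilon\gamma}=17n\varepsilon T .$$

Since $\mathrm{Gap}\le n$, the remaining rounds add at most $nL\le\varepsilon T$. Replacing $q^t$ by $p^t$ adds at most $n^2\gamma T\le\varepsilon T$. Together with the bound on $I$, the total is at most $20n\varepsilon T=\nu T/2$. ∎

**Load balancing.**
We return to the example that motivates [19]. There are $n$ balls and $n$ bins, and each ball pays the load of its bin. The uniform equilibrium has expected makespan $\Theta(\log n/\log\log n)$.

**Corollary 5.3.** *In this game, for every $0<\nu<1$, Hedge with suitable inverse-polynomial $\eta,\gamma,\delta$ has the following property. For every $T\ge\mathrm{poly}(n,1/\nu)$, the expected fraction of the first $T$ rounds with makespan greater than 1 is at most $\nu$.*

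*Proof.* Divide the costs by $n^2$. The game has order 2, and $n^2\Phi$ is $n$ plus the number of colliding pairs. Fix balls $i\ne j$ and a bin $b$. Put $s=p_i(b)p_j(b)$, $f_i=\mathbf 1[X_i=b]-p_i(b)$ and $v_i=\mathbb Ef_i^2$. Then

$$n^2\,\mathbb E[\Phi f_if_j]=\sum_{b'}\mathrm{Cov}(\mathbf 1[X_i=b'],f_i)\,\mathrm{Cov}(\mathbf 1[X_j=b'],f_j)\ge v_iv_j ,$$

because every summand is nonnegative. Only $\Phi_{\{i,j\}}$ correlates with $f_if_j$, so Cauchy–Schwarz gives $v_iv_j\le n^4I$.

Suppose $s>4n^6I$. Then $(1-p_i(b))(1-p_j(b))<1/(4n^2)$, so without loss of generality $p_j(b)>1-1/(2n)$. Some bin holds at most $1-1/n$ balls other than $i$ in expectation. Hence $n^2\,\mathrm{gap}_i\ge p_i(b)/(2n)\ge s/(2n)$.

In all cases, then, $s\le4n^6(I+\mathrm{Gap})$. Summing over pairs and bins, a collision has probability at most $2n^9(I+\mathrm{Gap})$. Apply Theorem 5.1 with $\nu/(2n^9)$ in place of $\nu$. ∎

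## 6. EFRON–STEIN REVIEW

For completeness we prove the facts quoted in Section 2. See [22, Ch. 8] for background. Throughout, $X\sim p$.

**Lemma 6.1.** *The functions $\Phi_U(p,X)$ are orthogonal, have mean zero for $U\neq\emptyset$, and vanish for $|U|>d$. The statements in (2) hold.*

*Proof.* The component $\Phi_U$ depends only on $X_U$ and has mean zero in each $X_j$ with $j\in U$. This gives orthogonality. For a set $J$ of players, writing $x_j=p_j+(x_j-p_j)$ for $j\in J$ and expanding gives

$$\Psi(x_J,p_{-J})=\sum_{U\subseteq J}\Phi_U(p,x).\tag{8}$$

Take $J$ to be all players, then all players but $j$, and subtract. This gives the formula for $\Delta_j$. It follows that $\mathbb E\sigma_j^2=\sum_{U\ni j}w_U$. Summing over $j$ gives $\mathbb E\sigma^2=I$, which is at most $n/4$.

If $|U|>d$, each summand of $\Phi$ ignores some $j\in U$. Its multilinear extension then vanishes at $x_j-p_j$, whose entries sum to zero. So $\Phi_U=0$.

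Finally, $f(\rho)=\Psi(p+\rho(x-p))=\sum_k\rho^kF_k(p,x)$ has degree at most $d$ and maps $[0,1]$ into $[0,1]$. Markov's polynomial inequality [5] states that $\max_{[0,1]}|f'|\le2d^2\max_{[0,1]}|f|$ for every polynomial of degree at most $d$. Applying it $k$ times gives $|F_k|\le(2d^2)^k$. ∎

**Lemma 6.2.** *Let $i\notin J$, and let $X_i'$ be an independent copy of $X_i$. With all other players following $p$,*

$$\mathbb E\big(\Psi(X_i,X_J,p_{\mathrm{rest}})-\Psi(X_i',X_J,p_{\mathrm{rest}})\big)^2=2\sum_{i\in U\subseteq J\cup\{i\}}w_U .$$

*Proof.* Expand both terms by (8). The components that omit $i$ cancel, and all the remaining terms are mutually orthogonal. ∎

The same argument shows that the mixed second difference of $\Psi$ in players $i$ and $j$ has mean square $4w_{\{i,j\}}$. In our notation, the formula of [19, Theorem 3.6] therefore reads $\mathrm{Tr}(\mathfrak J^2)=\sum_{i\ne j}\beta_i\beta_jw_{\{i,j\}}$.
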